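# Multiple Model Comparison Without a Multiplicity Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The RelPSI test of Lim et al. compares each of $l$ candidate models with the one that fits the sample best, and controls the false positive rate at level $\alpha$. We ask how likely it is to discard *any* best model. When all pairwise differences of the estimates have the same variance, we show that this familywise error rate is at most $\sqrt\alpha$ for every $l$, and that the bound is sharp. For other covariances, RelPSI can need a correction polynomial in $l$. We then propose RelGap, a closed-form test whose familywise error rate, conditional on the selected model, is at most $\alpha$ for every mean, covariance and $l$. Its threshold depends only on the gap between the selected model and its nearest rival, and no monotone test of this form can reject more. With many tied models, RelGap detects differences of the optimal order $(\log l)^{1/2}$, where Bonferroni-corrected RelPSI needs $(\log l)^{3/2}$. The error bounds are exact for Gaussian estimates, and hold asymptotically for the Maximum Mean Discrepancy and the Kernel Stein Discrepancy.

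## 1 Introduction

Suppose that $l$ models are scored against one sample, and that we wish to discard those that fit worse than the best. Lim et al. [1] gave two tests for this task, based on the Maximum Mean Discrepancy (MMD, [2]) or the Kernel Stein Discrepancy (KSD, [3, 4]). Both take the model with the lowest score as a reference and compare the others with it. RelPSI conditions on this choice through the polyhedral lemma [5], and controls the false positive rate (FPR). RelMulti splits the sample, applies a correction that grows with $l$, and controls the false discovery rate (FDR).

Neither guarantee bounds the probability that some best model is discarded, which is the familywise error rate (FWER). For RelPSI at level $\alpha$, the union bound gives $(l-1)\alpha$. One would expect the FWER to approach one as tied models are added. We ask whether it does, and whether a test that conditions on the reference has to pay for $l$ at all.

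The closest earlier work is on rank verification. Gutmann and Maymin [6] showed that the observed winner can be declared best if an unadjusted two-sided test separates it from the runner-up. This was extended to exponential families [7], unequal variances [8] and, by Sood [9], any Gaussian covariance. These extensions use the *largest* of the selective p-values, so they discard all rivals of the winner or none. Discarding rivals individually requires control of the *smallest* null p-value.

Multiple comparisons with the best [10] and model confidence sets [11, 12] discard models individually, but their guarantees are not conditional on the winner. The same holds for methods that adapt to the number of plausible winners [13, 14]. Among these, Shi and Barber [14] estimate that number from observed gaps, and revert to the full correction when no gap is large. Our statistic also has two relatives for a single hypothesis: the product of a top score and a gap in the covariance test [15], and the approximate p-values of [16], which are ratios of normal tails.

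In the present work, we show that conditional and simultaneous error control is possible with no dependence on $l$. The reason is a symmetry. A model that noise could have made look bad is also one that noise could have made win. If there are many such models, the winner's lead tends to be small. The lead can therefore take the place of a multiplicity correction.

We first give conditions under which RelPSI itself has this property, including the sharp bound $\sqrt\alpha$, and show that it fails in general (Theorem 3.1). We then prove a simultaneous form of the polyhedral lemma (Theorem 3.2), which yields the test RelGap for any covariance. RelGap discards all rivals exactly when the two-sided rule of [6, 9] does, and can still discard some when that rule is silent. Section 4 shows that its threshold cannot be improved and computes true positive rates (TPR). Section 5 realizes the extremal cases as KSD comparisons.

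## 2 Background

**Gaussian model.** Let $R$ be the data distribution, $P_1,\dots,P_l$ the candidates, and $D$ the squared MMD or KSD. The scores $z_i=\sqrt n\,\hat D(P_i,R)$ are asymptotically jointly normal after centering [1]. Except in Sections 3.3 and 5, we work with
$$z\sim\mathcal N(\mu,\Sigma),\qquad \sigma_{is}^2:=\operatorname{Var}(z_i-z_s)>0\quad(i\ne s),$$
where $\Sigma$ is known and may be singular. The best models are $\mathcal I_-=\arg\min_i\mu_i$, and the reference is $\hat J=\arg\min_i z_i$. For a fixed $j$ and $i,s\neq j$, put
$$T_i=\frac{z_i-z_j}{\sigma_{ij}},\qquad \Delta_i=\frac{\mu_i-\mu_j}{\sigma_{ij}},\qquad r_{is}=\operatorname{Corr}(T_i,T_s),\qquad G=\min_{s\ne j}T_s .$$
We call $G$ the *gap*. Up to a null set, $\{\hat J=j\}=\{G>0\}$. On this event, the null hypothesis for model $i$ is $\Delta_i\le0$.

**Normal tails.** Let $\phi,\Phi$ be the standard normal density and distribution function. Put
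$$Q=1-\Phi,\qquad \Lambda=-\log Q,\qquad m=Q/\phi,\qquad h=1/m=\Lambda' .$$
We use the following standard facts. The function $h$ is strictly increasing and convex [17], and $m'(x)=xm(x)-1$. For $x>0$, we have $x\le h(x)\le x+1$, and $h(x)/x$ is decreasing.

**RelPSI.** At level $\alpha\in(0,1)$, RelPSI declares model $i\ne\hat J$ worse if $p_i\le\alpha$, where
$$p_i=\frac{Q(T_i)-Q(\mathcal V_i^+)}{Q(\mathcal V_i^-)-Q(\mathcal V_i^+)},\qquad
\mathcal V_i^-=\max_{s:\,r_{is}>0}\Big(T_i-\frac{T_s}{r_{is}}\Big),\qquad
\mathcal V_i^+=\min_{s:\,r_{is}<0}\Big(T_i-\frac{T_s}{r_{is}}\Big).$$
An empty minimum is $+\infty$. By the polyhedral lemma [5], each $p_i$ on its own is a valid p-value given $\hat J$.

## 3 Proposal: simultaneous comparison with the reference

**Problem.** Decide which models are worse than the best while controlling the *selective familywise error rate*
$$\mathrm{sFWER}=\max_{j:\ \mathbb P(\hat J=j)>0}\mathbb P\big(\text{some } i\in\mathcal I_-\text{ is declared worse}\mid \hat J=j\big).$$

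The FWER is at most the sFWER, and both the FPR and the FDR are at most the FWER. A solution therefore gives both guarantees of [1] at once.

### 3.1 RelPSI without correction

**Theorem 3.1 (FWER of RelPSI).**

(a) *If all $\sigma_{is}$ are equal, then RelPSI at level $\alpha$ has $\mathrm{sFWER}\le\sqrt\alpha$ for every $l$ and $\mu$. If all means are also equal, then $\mathrm{FWER}\to\sqrt\alpha$ as $l\to\infty$.*

(b) *If all $r_{is}\ge\rho>0$, for each choice of reference, then $\mathrm{sFWER}\le\alpha^{\rho/2}$ for every $l$ and $\mu$.*

(c) *There are problems with $l\to\infty$, equal means and all $r_{is}\ge0$, in which RelPSI at level $l^{-0.46}$ has $\mathrm{FWER}\to1$.*

The proof is in Appendix B. In case (a), running RelPSI at level $0.0025$ protects all best models with probability $0.95$, however many candidates there are. Case (b) covers independent scores whose variances differ by a factor of at most $C$, with $\rho=1/(1+C)$. By (c), a different test is needed for general covariance.

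### 3.2 RelGap: for controlling FWER under any covariance

For $t\in\mathbb R$ and $g>0$, define
$$q(t,g)=\frac{Q\big((t+g)/2\big)}{Q\big((t-g)_+/2\big)} .$$
This function is continuous. It is strictly decreasing in both arguments, because $h$ is positive and strictly increasing. Let $\tau_\alpha(g)$ be the unique solution $t$ of $q(t,g)=\alpha$.

**RelGap** declares model $i\ne\hat J$ worse if $q(T_i,G)\le\alpha$, that is, if $T_i\ge\tau_\alpha(G)$. Its validity rests on the following result.

**Theorem 3.2 (Simultaneous polyhedral lemma).** *Let $(T_s)$ be any finite Gaussian vector with means $\Delta_s$ and unit variances. Put $G=\min_sT_s$ and assume $\mathbb P(G>0)>0$. For every $\alpha\in(0,1)$,*
$$\mathbb P\Big(\Delta_s>\frac{T_s-\tau_\alpha(G)}2\ \text{ for all } s\ \Big|\ G>0\Big)\ge1-\alpha .$$

The proof is in Appendix A. On the event in the theorem, $T_i\ge\tau_\alpha(G)$ implies $\Delta_i>0$. This gives the next statement.

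**Corollary 3.3 (FWER of RelGap).** *Given $\hat J$, the probability that RelGap rejects any true null hypothesis is at most $\alpha$. In particular, $\mathrm{sFWER}\le\alpha$ for every $l$, $\mu$ and $\Sigma$.*

The test uses the $l-1$ standardized differences and none of their correlations. Since $q(G,G)=2Q(G)$, it discards every rival exactly when the two-sided test of the nearest rival rejects. For $\alpha=0.05$, the threshold is about $1.96$ at $G=1.96$, $3.1$ at $G=1.5$, and $5.4$ at $G=1$.

The bound $h(x)\ge x$ gives $q(t,g)\le e^{-tg/2}$ for $t\ge g$. A simpler valid rule is therefore to declare model $i$ worse when
$$T_i\,G\ \ge\ 2\log(1/\alpha).$$

**Remark.** Theorem 3.2 also gives simultaneous lower confidence bounds on how much worse each model is. It applies to any selection event $\{Az\le b\}$, with $T_s$ the standardized slack of constraint $s$. For example, after selecting the $K$ lowest scores, it tests all $K(l-K)$ comparisons between selected and unselected models at once.

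### 3.3 Tests with MMD and KSD

**Proposition 3.4.** *Fix $R,P_1,\dots,P_l$. Suppose that $\sqrt n\,(\hat D(P_i,R)-D(P_i,R))_{i\le l}$ converges in law to $\mathcal N(0,\Sigma)$ with all $\sigma_{is}>0$, and that the tests use a consistent estimate $\hat\Sigma$. Then RelGap satisfies $\limsup_n\mathrm{FWER}\le\alpha$. The upper bounds in Theorem 3.1(a,b) hold in the same sense, and their conditions are needed only among the best models. All bounds also hold given $\hat J=j$, if $\lim_n\mathbb P(\hat J=j)>0$.*

The proof is in Appendix D. We make no claim about the normal approximation when $l$ grows with $n$.

## 4 Performance analysis

We first ask whether the threshold $\tau_\alpha$ can be lowered. A *monotone gap rule* declares model $i$ worse when $(T_i,G)\in\mathcal R$. Here $\mathcal R\subseteq\{(t,g):t\ge g>0\}$ does not depend on $l$ or $\Sigma$, and is closed under increasing $t$ and $g$ within this domain.

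**Theorem 4.1 (Optimality of RelGap).** *Suppose that a monotone gap rule has $\mathrm{sFWER}\le\alpha$ for all $l$ and $\Sigma$ when the means are equal. Then $\mathcal R\subseteq\{q\le\alpha\}$. Thus RelGap makes every rejection that the rule makes.*

Next we compare true positive rates when many models are tied. With one inferior model, the TPR is the probability of discarding it.

**Theorem 4.2 (TPR with many tied models).** *Let $\Sigma=I$, $\mu_1=\dots=\mu_{l-1}=0$ and $\mu_l=\delta_l>0$. Let $l\to\infty$.*

(a) *If $\delta_l/\sqrt{2\log l}\to\theta\in[0,\infty]$, then the TPR of RelPSI at level $\alpha^2$ tends to $\alpha^{2/(1+\theta)}$. The TPR of RelGap at level $\alpha$ tends to $\alpha^{4/(1+\theta)}$.*

(b) *If $\delta_l=o((\log l)^{3/2})$, then the TPR of RelPSI with a Bonferroni or Holm correction tends to $0$.*

(c) *If $\delta_l^2\le\frac12\log l$, then every procedure with $\mathrm{FWER}\le\alpha$ for all $\mu$ has TPR at most $\alpha+o(1)$, on average over the position of the inferior model.*

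Both theorems are proved in Appendix C. The two tests in (a) have $\mathrm{sFWER}\le\alpha$, and their TPR tends to one when $\delta_l/\sqrt{\log l}\to\infty$. By (c), this order is optimal even among unconditional procedures. In this problem, validity under every covariance costs RelGap a factor of two in the exponent.

**Remark.** The threshold $\tau_\alpha(G)$ diverges as $G\to0$. When the two leading scores nearly coincide, unconditional methods such as [10, 11] can discard more models. Theorem 4.1 concerns conditional validity only.

## 5 Examples

The examples in this section are analytic. They show that the extremal cases above occur in KSD comparisons, in a version of the mean shift problem of [1].

Let $R=\mathcal N(0,I_d)$ and $P_i=\mathcal N(v_i,I_d)$, where the $v_i$ are distinct and have equal norm. Use the kernel $k(x,x')=e^{-\|x-x'\|^2/2}$. The score function of $P_i$ is $v_i-x$, and $\nabla_xk+\nabla_{x'}k=0$. The part of the Stein kernel that depends on $i$ is therefore $(\|v_i\|^2-v_i^\top(x+x'))k(x,x')$. Hence
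$$\widehat{\mathrm{KSD}}{}_u^2(P_i,R)-\widehat{\mathrm{KSD}}{}_u^2(P_s,R)=(v_i-v_s)^\top U_n,$$
where $U_n$ is the U-statistic with kernel $-(x+x')k(x,x')$.

This kernel has mean zero, and its expectation over $x'$ is $-\frac32\,2^{-d/2}e^{-\|x\|^2/4}x$. So $\sqrt n\,U_n$ converges to a nondegenerate isotropic normal law. All models are tied, and up to scale and a common shift, the limiting scores are $z_i=v_i^\top\xi$ with $\xi\sim\mathcal N(0,I_d)$. In each case below, $n\to\infty$ first.

**1. Coordinate shifts.** Take $v_i=e_i$. All $\sigma_{is}$ are equal, so the FWER of RelPSI tends to $\sqrt\alpha$ as $l\to\infty$.

**2. Sign shifts.** Take all $l=2^d$ vectors in $\{-1,1\}^d$. This is the example that proves Theorem 3.1(c). RelPSI discards a best model with probability tending to one, even at level $l^{-0.46}$. RelGap keeps its level.

**3. Nearly parallel rivals.** The proof of Theorem 4.1 uses the points $0$ and $\sqrt{1-\varepsilon^2}\,e_0+\varepsilon e_s$, for $1\le s<l$. They are affinely independent, so a translation puts them on a sphere about the origin. The threshold of RelGap therefore cannot be lowered even for KSD comparisons alone.

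# Supplementary

## A The simultaneous polyhedral lemma

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, with density $\phi_d$. We use two known results.

**Localization [18].** Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $a,b\in\mathbb R^d$ and an affine $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\ell(u)^{d-1}f_i((1-u)a+ub)\,du>0$ for $i=1,2$.

**Contraction [19].** A probability measure on an interval, with density equal to $\phi$ times a log-concave function, is the image of $\gamma_1$ under a 1-Lipschitz map.

Bobkov [20] used localization to prove Gaussian isoperimetry. The case $S=W$ of the next lemma gives the classical concentration inequality about the median.

**Lemma A.1.** *Let $W,S:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, with $S\le W$ and $\gamma_d(W\le0)\ge\frac12$. Put $E=\Lambda(W)-\Lambda(W-S)$. For all $t>0$,*
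$$\gamma_d(S>0,\ E\ge t)\le e^{-t}\gamma_d(S>0).$$

*Proof.* **Step 1: $d=1$.** It suffices to prove the bound on each component $(a,b)$ of $\{S>0\}$. Let $(a',b')$ be the component of $\{W>0\}$ that contains it. Then $\gamma_1(a',b')\le\frac12$.

On $(a,b)$, the quantity $E=\int_0^Sh(W-u)\,du$ is increasing in $W$ and in $S$. If $a'$ is finite, then $W(x)\le x-a'$ and $S(x)\le x-a$, so
$$E(x)\le\Lambda(x-a')-\Lambda(a-a').\tag{1}$$
Likewise, if $b'$ is finite,
$$E(x)\le\Lambda(b'-x)-\Lambda(b'-b).\tag{2}$$

Suppose $a'\ge0$. Then (1) and the monotonicity of $h$ give $E(x)\le\Lambda(x)-\Lambda(a)$. The set $\{E\ge t\}\cap(a,b)$ therefore has measure at most
$$(e^{-t}Q(a)-Q(b))_+\le e^{-t}\gamma_1(a,b).$$
The case $b'\le0$ is symmetric.

Otherwise $a'<0<b'$, and both are finite because $\gamma_1(a',b')\le\frac12$. Let $x(t)$ and $y(t)$ be the points where the right sides of (1) and (2), respectively, equal $t$. Then
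$$x(0)=a,\qquad y(0)=b,\qquad \dot x=m(x-a'),\qquad \dot y=-m(b'-y).$$
The set $\{E\ge t\}\cap(a,b)$ has measure at most $V(t)_+$, where $V=\Phi(y)-\Phi(x)$. We have
$$-\dot V-V=\big[\phi(x)m(x-a')+\Phi(x)\big]+\big[\phi(y)m(b'-y)-\Phi(y)\big].$$
By $m'(u)=um(u)-1$, the first bracket has $x$-derivative $-a'\phi(x)m(x-a')>0$. The second has $y$-derivative $-b'\phi(y)m(b'-y)<0$. Since $x\ge a'$ and $y\le b'$,
$$-\dot V-V\ge m(0)\big(\phi(a')+\phi(b')\big)-\gamma_1(a',b')\ge1-2\gamma_1(a',b')\ge0 .$$
The middle inequality uses $m(0)\phi(u)\ge Q(|u|)$. Hence $V(t)\le e^{-t}V(0)=e^{-t}\gamma_1(a,b)$.

**Step 2: segments.** Let $\nu$ be a probability measure on a segment of $\mathbb R^d$, with density proportional to $\ell^{d-1}\phi_d$. By contraction, $\nu$ is the image of $\gamma_1$ under a 1-Lipschitz map. This also holds if the segment is a point. Composing $W$ and $S$ with that map shows that the lemma holds with $\nu$ in place of $\gamma_d$.

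**Step 3: general $d$.** Suppose that the bound fails at $t$. Then $\gamma_d(S>0,E>t')>e^{-t'}\gamma_d(S>0)$ for some $t'\in(0,t)$. As $\varepsilon\downarrow0$, the open sets
$$U_\varepsilon=\{S>\varepsilon,\ \Lambda(W-\varepsilon)-\Lambda(W-S)>t'\}$$
increase to $\{S>0,E>t'\}$. Fix $\varepsilon>0$ with $\gamma_d(U_\varepsilon)>e^{-t'}\gamma_d(S\ge\varepsilon)$. The open set $\{0<W<\varepsilon\}$ is nonempty, so $\gamma_d(W<\varepsilon)>\frac12$.

The functions
$$f_1=(\mathbf 1_{U_\varepsilon}-e^{-t'}\mathbf 1_{S\ge\varepsilon})\phi_d,\qquad f_2=(\mathbf 1_{W<\varepsilon}-\tfrac12)\phi_d$$
are lower semicontinuous and have positive integrals. Localization gives a measure $\nu$ as in Step 2 with $\nu(W<\varepsilon)>\frac12$ and $\nu(U_\varepsilon)>e^{-t'}\nu(S\ge\varepsilon)$. This contradicts Step 2 for the pair $(W-\varepsilon,S-\varepsilon)$. ∎

*Proof of Theorem 3.2.* Write $T_s=\Delta_s+u_s^\top\xi$, with $\|u_s\|=1$ and $\xi\sim\gamma_d$. Put $H=\max_s(T_s-2\Delta_s)$. Then
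$$G(\xi)=\min_s(u_s^\top\xi+\Delta_s),\qquad H(\xi)=\max_s(u_s^\top\xi-\Delta_s)=-G(-\xi).$$
Thus $W=(G+H)/2$ is 1-Lipschitz and odd, so $\gamma_d(W\le0)\ge\frac12$. The function $S=\min(G,W)$ is also 1-Lipschitz, and $W-S=(H-G)_+/2$.

On $\{G>0\}$, we have $q(H,G)=Q(W)/Q(W-S)$. If $W\le0$, this equals $2Q(W)\ge1$. Therefore
$$\{G>0,\ q(H,G)\le\alpha\}=\{S>0,\ E\ge\log(1/\alpha)\}.$$
By Lemma A.1, this event has probability at most $\alpha\,\mathbb P(S>0)\le\alpha\,\mathbb P(G>0)$. On the rest of $\{G>0\}$ we have $H<\tau_\alpha(G)$, which is the claim. ∎

## B Familywise error of RelPSI

### B.1 Proof of Theorem 3.1(a)

We prove the upper bound here. The limit is derived in Appendix C.2.

The test depends only on differences of scores, whose covariance is determined by the $\sigma_{is}$. We may therefore take $\Sigma=I$ and $\min_i\mu_i=0$. Fix $j$, and put $Y_s=z_s-z_j$ and $g=\min_{s\ne j}Y_s$. Since $r_{is}=\frac12$ for $i\ne s$, on $\{g>0\}$ we have
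$$-\log p_i=e(Y_i,g),\qquad e(u,g):=\Lambda\Big(\frac u{\sqrt2}\Big)-\Lambda\Big(\frac{(u-2g)_+}{\sqrt2}\Big).\tag{3}$$
For $u>0$ and $g\ge0$, the function $e$ is continuous and nondecreasing in both arguments, and $e(u,0)=0$.

Let $N=\mathcal I_-\setminus\{j\}$ and $k=|N|$. If $k\le1$, the conditional error probability is at most $\alpha$ by the polyhedral lemma. Assume $k\ge2$.

**Step 1: reduction to $\mu_j=0$.** The precision matrix of $Y$ is $I-\mathbf 1\mathbf 1^\top/l$, whose off-diagonal entries are negative. So the density $f$ of $Y$ given $g>0$ satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$. Under such a density, coordinatewise increasing functions are nonnegatively correlated [21].

Raising the mean of $z_j$ from $0$ to $\mu_j$ multiplies $f$ by a constant times $\exp(-\mu_j\sum_sY_s/l)$, which is decreasing. The event $\{\min_{i\in N}p_i\le\alpha\}$ is increasing by (3). With $N$ held fixed, its conditional probability is thus largest at $\mu_j=0$, which we now assume.

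**Step 2: a differential inequality.** Condition on all scores outside $N\cup\{j\}$. Let $-c$ be their minimum, with $c=-\infty$ if there are none. Let $w>v$ be the two largest scores in $N$, let $-y$ be the smallest, and put $x=-z_j$. Then
$$g=x-\max(y,c),\qquad u:=\max_{i\in N}Y_i=x+w .$$
Define $F(t)=\mathbb P(g>0,\ e(u,g)>t)$, so that $F(0)=\mathbb P(g>0)$. We will show that $F$ is absolutely continuous and that $F(t)\le e^{-t/2}F(0)$. Taking $t=\log(1/\alpha)$ and averaging over $c$ then gives the bound.

Put $g'=w-v$, $\hat u=u-2g'$ and $\hat g=g-g'$. Let $i$ be the index attaining $w$. Condition on $i$, on $z_i+z_j$ and on all other scores. This fixes $\hat u$, $\hat g$ and $u-2g=\hat u-2\hat g$. Given also $g>0$, the variable $u/\sqrt2$ is a standard normal truncated below at $\max(\hat u,\hat u-2\hat g)/\sqrt2$. Note that $\hat u-\hat g=v+\max(y,c)\ge0$. There are two cases.

- If $\hat g\le0$, the truncation point is $(u-2g)/\sqrt2\ge0$. So $e(u,g)$ is standard exponential.
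- If $\hat g>0$, the truncation point is $\hat u/\sqrt2>0$. So $e(u,g)-e(\hat u,\hat g)=\Lambda(u/\sqrt2)-\Lambda(\hat u/\sqrt2)$ is standard exponential.

Let $\hat E=e(\hat u,\hat g)$ if $\hat g>0$, and $\hat E=0$ otherwise. Given $g>0$, the variable $e(u,g)$ is $\hat E$ plus an independent standard exponential. Hence $F$ is absolutely continuous, and for almost every $t>0$,
$$-F'(t)=F(t)-F_0(t),\qquad F_0(t):=\mathbb P(\hat E>t).$$
It remains to show that $F(t)\ge2F_0(t)$.

Fix $t>0$. Put $\psi(u)=\inf\{g\ge0:e(u,g)>t\}$, with $\psi(u)=\infty$ if this set is empty or $u\le0$. Then $\psi$ is nonincreasing, and
$$F(t)=\mathbb P(g>\psi(x+w))\ge A:=\mathbb P(g>\psi(x+v)),\qquad F_0(t)=B:=\mathbb P(\hat g>\psi(\hat u)).$$
We prove that $A\ge2B$ for *every* nonincreasing $\psi:\mathbb R\to[0,\infty]$.

**Step 3: the case $c=-\infty$.** Given $g>0$, the variables $g$ and $g'$ are the lowest and highest spacings of $k+1$ independent standard normals. The range of the middle $k-1$ values is $M=v+y$.

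The joint density of the order statistics is log-concave, and linear images preserve log-concavity [22]. The reflection $z\mapsto-z$ fixes $M$ and exchanges the two spacings. So, given $M$, the pair $(g,g')$ has a symmetric log-concave density $\pi$. When $k=2$, we have $M=0$ and no conditioning is needed.

Now $x+v=M+g$, $\hat g=g-g'$ and $\hat u=M+\hat g$. The set $\{a:a>\psi(M+a)\}$ is either empty, in which case neither event occurs, or a half-line with left endpoint $\lambda\ge0$. In the latter case, up to null sets, the events defining $A$ and $B$ are $\{g>\lambda\}$ and $\{g-g'>\lambda\}$. The second is contained in the first.

The map $(g,g')\mapsto(g'+\lambda,\ g-\lambda)$ is injective and preserves area. It sends $\{g'>0,\ g-g'>\lambda\}$ into $\{g>\lambda,\ g-g'<\lambda\}$. Each image lies on the segment between $(g,g')$ and $(g',g)$, so the map does not decrease $\pi$. (This is Schur-concavity, which is also the main tool in [7].) It follows that $A-B\ge B$.

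**Step 4: general $c$.** From here on, $u$ is a variable of integration, ranging over $\mathcal U=\{u:u>\psi(u)\}$. This set is empty or a half-line. Put
$$f_u(x)=k(k-1)\,\phi(x)\phi(u-x)^2\big[\Phi(u-x)-\Phi(\psi(u)-x)\big]^{k-2},\qquad \kappa(u)=\int_0^\infty e^{-u\tau-\tau^2}d\tau .$$
Then
$$A=\int_{\mathcal U}\!\int f_u(x)\,\mathbf 1_{x-\psi(u)>c}\;m(u-x)\,dx\,du,\qquad
B=\int_{\mathcal U}\!\int f_u(x)\,\mathbf 1_{x-\psi(u)>c}\;\kappa(u)\,dx\,du .$$
For $A$, set $u=x+v$, note that the other $k-2$ scores must lie in $(\psi(u)-x,v)$, and use $\int_v^\infty\phi=\phi(v)m(v)$. For $B$, first replace $(x,w)$ by $(x+\tau,v+\tau)$ with $\tau=g'$, and use $\phi(x+\tau)\phi(v+\tau)=\phi(x)\phi(v)e^{-(x+v)\tau-\tau^2}$.

Let $\omega(u)$ be the probability of $\{x-\psi(u)>c\}$ under the density proportional to $f_u$. Both the indicator and $m(u-x)$ are nondecreasing in $x$. Chebyshev's covariance inequality gives
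$$A-2B\ge\int_{\mathcal U}\omega(u)\,\eta(u)\,du,\qquad \eta(u):=\int f_u(x)\big[m(u-x)-2\kappa(u)\big]dx.\tag{4}$$

We claim that $\omega$ is nondecreasing. With $b=u-\psi(u)>0$, the density of $a=x-\psi(u)$ is proportional to
$$\phi(a)^{k+1}\,e^{a(2b-\psi(u))}\Big[\int_0^be^{a\tau-\tau^2/2}\,d\tau\Big]^{k-2}.$$
As $u$ increases, so do $b$ and $2b-\psi(u)$. For $b_2>b_1$, the ratio of the integrals over $[b_1,b_2]$ and $[0,b_1]$ is increasing in $a$. The family thus has a monotone likelihood ratio in $a$, which proves the claim.

Finally, apply Step 3 to the function equal to $\psi$ on $(u_0,\infty)$ and to $\infty$ elsewhere. This gives $\int_{\mathcal U\cap(u_0,\infty)}\eta\ge0$ for every $u_0$. Writing $\omega=\int_0^1\mathbf 1_{\omega>s}\,ds$ shows that the right side of (4) is nonnegative. ∎

### B.2 Proof of Theorem 3.1(b)

Here $\mathcal V_i^+=\infty$ and $T_i-\mathcal V_i^-=\min_sT_s/r_{is}\le G/\rho$. Hence
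$$-\log p_i\le\frac{G\,h(T_i)}\rho\le\frac{2G\,h(T_i/2)}\rho\le\frac2\rho\int_{(T_i-G)/2}^{(T_i+G)/2}h=-\frac2\rho\log q(T_i,G).$$
The second inequality holds because $h(x)/x$ decreases, and the third because $h$ is convex. So $p_i\le\alpha$ implies $q(T_i,G)\le\alpha^{\rho/2}$, and Corollary 3.3 applies. ∎

### B.3 Proof of Theorem 3.1(c)

Let $z_v=v^\top\xi$ for $v\in\{-1,1\}^d$, with $\xi\sim\gamma_d$, so that $l=2^d$. The reference is $-\operatorname{sign}(\xi)$. Index each other model by the set $S$ of coordinates where it differs from the reference. Then
$$T_S=\frac{\sum_{a\in S}|\xi_a|}{\sqrt{|S|}},\qquad r_{SS'}=\frac{|S\cap S'|}{\sqrt{|S||S'|}}\ge0 .$$
Take $S=\{a:|\xi_a|\ge1\}$, which is nonempty with probability tending to one. For every $S'$ that meets $S$,
$$\frac{T_{S'}}{r_{SS'}}=\sqrt{|S|}\;\frac{\sum_{a\in S'}|\xi_a|}{|S\cap S'|}\ge\sqrt{|S|}.$$
Thus $0\le\mathcal V_S^-\le T_S-\sqrt{|S|}$ and $\mathcal V_S^+=\infty$. Using $h(x)\ge x$,
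$$-\log p_S\ge T_S\sqrt{|S|}-\frac{|S|}2=\sum_{a=1}^d\big(|\xi_a|-\tfrac12\big)\mathbf 1_{|\xi_a|\ge1}.$$
Each summand has mean $2\phi(1)-Q(1)>0.325>0.46\log2$. By the law of large numbers, $\mathbb P(p_S<l^{-0.46})\to1$. ∎

## C Proofs for the performance analysis

### C.1 Proof of Theorem 4.1

Let $(t,g)\in\mathcal R$ and $\beta=(t-g)/2$. If $\beta=0$, take two tied models. The conditional error probability is then at least $2Q(g)=q(t,g)$.

If $\beta>0$, let $X,\xi_1,\dots,\xi_k$ be independent standard normals. For large $k$, put $\varepsilon=\beta/\sqrt{2\log k}$ and
$$z_0=0,\qquad z_s=\sqrt{1-\varepsilon^2}\,X+\varepsilon\xi_s\quad(1\le s\le k).$$
For $j=0$ we have $T_s=z_s$. As $k\to\infty$, the pair $(G,\max_sT_s)$ tends to $(X-\beta,X+\beta)$ in probability. So $\mathbb P(\hat J=0)\to Q(\beta)$.

The rule errs whenever $G>g$ and $\max_sT_s>t$, and the probability of this event tends to $Q((t+g)/2)$. The conditional error probability therefore has lower limit at least $q(t,g)$. In both cases, $q(t,g)\le\alpha$. ∎

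### C.2 Proof of Theorem 4.2 and of the limit in Theorem 3.1(a)

Put $b=\sqrt{2\log l}$, and let $\mathcal E$ be standard exponential. Among $l$ independent standard normals, the minimum and maximum are $\mp b(1+o_P(1))$. The lowest spacing $g$ satisfies $bg\to\mathcal E$ in law [23].

Consider a model whose distance $Y$ from the reference tends to infinity in probability. Since $g\to0$ and $h(x)/x\to1$, equation (3) and the definition of $q$ give
$$-\log p=gY\,(1+o_P(1)),\qquad -\log q\Big(\frac Y{\sqrt2},\frac g{\sqrt2}\Big)=\frac{gY}4\,(1+o_P(1)).\tag{5}$$

With equal means, the largest $Y$ is $2b(1+o_P(1))$. So $-\log\min_ip_i\to2\mathcal E$ in law, and the FWER of RelPSI tends to $\mathbb P(2\mathcal E\ge\log(1/\alpha))=\sqrt\alpha$.

(a) Model $l$ has one of the two lowest scores with probability at most $2/l$, so $bg\to\mathcal E$ still holds. Also $Y_l=(b+\delta_l)(1+o_P(1))$. For this model, the two quantities in (5) converge in law to $(1+\theta)\mathcal E$ and $(1+\theta)\mathcal E/4$. Both diverge if $\theta=\infty$. The stated limits follow.

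(b) By (5), $-\log\min_ip_i=O_P(1+\delta_l/b)=o_P(\log l)$. Neither correction rejects anything unless $\min_ip_i\le\alpha/(l-1)$, and the probability of this event tends to zero.

(c) Under $\mathcal N(0,I)$ every rejection is an error, so the probability of any rejection is at most $\alpha$. The $\chi^2$ divergence of $\frac1l\sum_i\mathcal N(\delta_le_i,I)$ from $\mathcal N(0,I)$ is $(e^{\delta_l^2}-1)/l\le l^{-1/2}$. Under this mixture, the probability of any rejection is therefore at most $\alpha+o(1)$. ∎

## D Proof of Proposition 3.4

For $s\notin\mathcal I_-$, the difference $z_s-\min_iz_i$ tends to infinity in probability. Such a model is selected with vanishing probability, which settles the case $|\mathcal I_-|=1$.

Suppose $|\mathcal I_-|\ge2$. With probability tending to one, no inferior model attains $G$. For $i\in\mathcal I_-$, the terms that inferior models contribute to $\mathcal V_i^\pm$ tend to $\pm\infty$. Up to $o_P(1)$, the values $p_i$ and $q(T_i,G)$ of the best models are thus those computed from the best models alone.

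These values are functions of $\hat\Sigma$ and of the centered scores of the best models. The functions are continuous wherever the lowest score is unique and all $\sigma_{is}>0$. This includes points with $r_{is}=0$, since $|T_s/r_{is}|\to\infty$ as $r_{is}\to0$ when $T_s>0$.

By the continuous mapping theorem, $\hat J$ and the smallest of these p-values converge jointly in law to their counterparts in the Gaussian model with equal means. An error occurs when that smallest p-value lies in the closed set $[0,\alpha]$. The portmanteau theorem, with Corollary 3.3 and Theorem 3.1, gives all the stated bounds. ∎
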